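# Combinatorial online prediction without a relaxation: the price of following the leader

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how well a learner can use a $(1+\epsilon)$-approximation oracle for a decision set in $\{0,1\}^n$ if it ignores the order of past losses, as follow-the-leader methods do. Up to logarithmic factors, the best achievable ratio is $1+\epsilon n$. With $M$ additional bits of memory it is $1+\epsilon n/(M+1)$. In contrast, a relaxation-based approximation algorithm gives a ratio arbitrarily close to $1+\epsilon$ with no such memory.

## 1. Introduction

Many repeated decisions, such as choosing a route, a cover or a network, amount to selecting a feasible subset of $n$ elements before their costs are known. They are modeled by a game on a decision set $C\subseteq\{0,1\}^n$. An adversary fixes loss vectors $\boldsymbol s_1,\dots,\boldsymbol s_T\in[0,1]^n$, and trial $t$ proceeds as follows.

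1. The learner picks $\boldsymbol c_t\in C$, possibly at random.
2. The vector $\boldsymbol s_t$ is revealed.
3. The learner pays $\boldsymbol c_t^\top\boldsymbol s_t$.

For a ratio $\beta\ge1$, performance is measured by
$$\beta\text{-regret}=\mathbb E\left[\sum_{t=1}^T\boldsymbol c_t^\top\boldsymbol s_t\right]-\beta\min_{\boldsymbol c\in C}\sum_{t=1}^T\boldsymbol c^\top\boldsymbol s_t .$$

The usual way to play is to solve an offline problem on the data seen so far. Follow the Perturbed Leader (FPL), Follow the Regularized Leader and Hedge all do this, and none of them uses the order in which the data arrived. We call any learner with this property a *leader algorithm*.

Suppose the offline problem can only be solved within a factor $1+\epsilon$. Kalai and Vempala [11] showed that FPL then has ratio at most $(1+\epsilon)^T$. Kakade et al. [10] gave an example in which following the approximate leader fails, with or without the usual perturbation. They recovered the ratio $1+\epsilon$ by a different method, which Garber [6] and Hazan et al. [7] made more efficient. These three conversions maintain a state that depends on the order of the losses.

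Fujita et al. [5] and Nagaura et al. [14] assume more, namely that the guarantee holds relative to a tractable convex relaxation of $C$. Under this assumption the order is unnecessary. One can follow the regularized leader over the relaxation and apply metarounding [2, 5], obtaining a ratio arbitrarily close to $1+\epsilon$.

Is the relaxation needed for this? The example of [10] defeats one way of using the oracle. It leaves open whether another perturbation, a regularizer, or many adaptive oracle calls could make a leader algorithm work with every approximation algorithm.

We show that this is impossible, and we find the optimal ratio up to logarithmic factors.

- Every leader algorithm with polynomially many oracle calls has ratio $\tilde\Omega(\epsilon n)$. If it may also remember $M$ arbitrary bits about the past, the bound is $\tilde\Omega(\epsilon n/(M+1))$ (Theorem 4.1). For fixed $\epsilon$, any constant ratio requires $\Omega(n)$ bits or $2^{\Omega(n)}$ calls per trial.
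- FPL with multiplicative noise attains $\tilde O(1+\epsilon n)$ with one call per trial (Theorem 4.2).
- With $M$ bits, the ratio $\tilde O(1+\epsilon n/(M+1))$ is attainable (Theorem 4.3).

Tildes hide powers of $\log(nT)$. In particular, there is a threshold at $\epsilon\approx1/n$. For polynomial horizons, leader algorithms reach ratio $1+o(1)$ when $\epsilon n=o(1/\log^2n)$, and no constant ratio when $\epsilon n=\omega(\log n)$. Table 1 compares the results.

**Table 1** Ratios obtained from a $(1+\epsilon)$-approximation algorithm.

| | needs a relaxation | state beyond the unordered data | ratio |
|---|---|---|---|
| Kalai and Vempala [11] | no | none | $(1+\epsilon)^T$ |
| [10], [6], [7] | no | a vector in $\mathbb R^n$, or more | $1+\epsilon$ |
| metarounding [5] | yes | none | any ratio above $1+\epsilon$ |
| this paper | no | none | $\tilde\Theta(1+\epsilon n)$ |
| this paper | no | $M$ bits | $\tilde\Theta(1+\epsilon n/(M+1))$ |

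In the lower bound, good decisions share a hidden core. The oracle adds to it a small "petal", which the adversary is currently charging, and the unordered data do not reveal which elements form the petal. The main obstacle is that an approximation oracle decides *exactly* whether a set contains a feasible decision. The learner could use this to isolate the core. We prevent it by attaching sparse random "keys" to the decisions.

**Other related work**

Hazan and Koren [8] prove oracle lower bounds for learning without linear structure. In our setting efficient learners exist, and the issue is what they must remember. Srinivas et al. [15] bound the total memory needed for prediction with experts, whereas we supply all unordered data for free.

We reuse several ideas. Chawla et al. [3] hide random feasible sets behind an approximation oracle, in the context of mechanism design. Our adversary borrows the exponential-noise argument of [11]. Multiplicative perturbations for experts appear in van Erven et al. [16]. Our learner with memory combines Morris counters [12], multiplicative updates for online covering [1], and infeasible projections [6, 10].

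## 2. Preliminaries

### 2.1 Notations

Vectors are bold, $x(i)$ is the $i$th entry of $\boldsymbol x$, and $\boldsymbol e_i$ is the $i$th unit vector. The product $\circ$, and logarithms and maxima of vectors, are taken entrywise. We identify subsets of $[n]$ with their indicator vectors and write $w(X)=\sum_{i\in X}w(i)$. Throughout, $0<\epsilon\le1$ and
$$\boldsymbol S_t=\sum_{t'\le t}\boldsymbol s_{t'},\qquad \mathrm{OPT}(\boldsymbol w)=\min_{\boldsymbol c\in C}\boldsymbol c^\top\boldsymbol w,\qquad \Lambda=\ln(3nT).$$

We use three standard facts.

- A sum of $p$ independent $[0,1]$-valued variables exceeds its mean by $x$ with probability at most $e^{-2x^2/p}$, and likewise for the lower tail [9].
- The expectation of a convex function of a sample sum is no larger without replacement than with replacement [9, Theorem 4].
- For $n\ge2$, halfspaces cut out at most $2^{n^2}$ subsets of $\{0,1\}^n$ [13].

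### 2.2 Definitions

**Definition 2.1** (Approximation oracle). *A $(1+\epsilon)$-approximation oracle is a measurable map $A:\mathbb R^n_+\to C$ with $A(\boldsymbol w)^\top\boldsymbol w\le(1+\epsilon)\mathrm{OPT}(\boldsymbol w)$ for all $\boldsymbol w$.*

The learner knows $n$, $T$ and $\epsilon$, and accesses $C$ only through $A$.

**Definition 2.2** (Leader algorithm). *An $(M,Q)$-leader algorithm draws a random seed of unlimited length before the game. At trial $t$ it computes $\boldsymbol c_t\in C$, using at most $Q$ oracle calls, from the seed, the multiset $\{\boldsymbol s_1,\dots,\boldsymbol s_{t-1}\}$, and a string $\sigma_t\in\{0,1\}^M$.*

In the lower bound, computation is unrestricted, and $\sigma_t$ may be any function of the seed, $C$, $A$ and the ordered past. Our learners use the multiset only through $t$ and $\boldsymbol S_{t-1}$, and they update $\sigma_t$ online.

## 3. Algorithms

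We describe the oracle and the adversary for the lower bound, followed by two learners.

### 3.1 The decision set and its oracle

Given $\beta\ge2$, $M\ge0$ and $Q\ge1$, set
$$\lambda=2\lceil M+\ln(16n^2Q)\rceil,\quad r=\lceil2\cdot10^5\beta\rceil,\quad g=120\lceil\ln r\rceil,\quad k=\lceil g^2/\epsilon\rceil,$$
$$h=gk/20,\quad m=rh,\quad d=10h,\quad p=100\lambda,\quad q=20(m+d).$$
Define lengths $\ell_1,\dots,\ell_h$ by
$$\ell_1=gk\lambda,\qquad \ell_{a+1}=\min\{\ell_a+\lfloor\ell_a/k\rfloor,\ r\ell_1\}.$$
Until the cap is reached, each step multiplies the length by at least $e^{1/(3k)}$. Since $(h-1)/(3k)\ge\ln r$, we have $\ell_h=r\ell_1=mp/5$.

The ground set contains a *grid* $\Gamma$ with $q$ rows and $p$ columns, and a disjoint *pool* $K$ of $g\ell_h$ elements. Their total size is
$$|\Gamma|+|K|=O(\lambda\beta\ln^4\beta/\epsilon).\tag{1}$$
We assume that this size is at most $n$. Any remaining elements play no role.

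We make the following independent random choices.

- **Roles.** Permute each column uniformly. Put its first $d-1$ elements in the *core* $P_0$, and its next $m$ elements in the *petals* $P_1,\dots,P_m$, one in each. The other elements are *junk*. Let $L_j=P_0\cup P_j$, so $|L_j|=dp$. Let $Z_j$ consist of the junk and $P_1,\dots,P_{j-1}$.
- **Keys.** Put $\tau_a=e^{-a\ell_a/h}$. For $j\in[m]$ and $1\le a<h$, let $\mathcal K_{j,a}$ be a list of $\lfloor e^{-\lambda}/\tau_a\rfloor\ge1$ independent uniform $\ell_a$-subsets of $K$.

Let $\mathcal D$ be the family of sets containing at least $p/4$ elements of some row, or at least $\ell_h$ elements of $K$. Let $\mathcal F_j$ be the family of sets $X$ such that, for some *level* $1\le a<h$,
$$|L_j\setminus X|\le ap\quad\text{and}\quad X\text{ contains a member of }\mathcal K_{j,a}.$$
Thus a longer key buys the right to omit more of $L_j$. All these families are closed under supersets. The decision set is
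$$C=\mathcal D\cup\mathcal F_1\cup\dots\cup\mathcal F_m .$$
Since $L_i$ and $L_j$ share the core, every $X\in\mathcal F_i$ of level $a$ satisfies, for every $j$,
$$|L_j\setminus X|\le(a+1)p\le0.1\,dp.\tag{2}$$

Let $A_j(\boldsymbol w)$ be a lightest member of $\mathcal D\cup\mathcal F_j$. Ties are broken first in favor of $\mathcal D$, and then by a fixed order on sets. The map $A_j$ depends only on $L_j$ and the lists $\mathcal K_{j,a}$.

> **Algorithm 1** The oracle $A$ on input $\boldsymbol w$
>
> 1. In each row find the $(p/4)$th smallest weight. Let $\theta$ be the least of these values, and let $W=\{i\in\Gamma:w(i)<\theta\}$.
> 2. Let $J$ be the least $j\in[m]$ with $|W\cap P_j|\ge p/2$, or $m$ if there is none.
> 3. Return $A_J(\boldsymbol w)$ if its weight is at most $(1+\epsilon)\mathrm{OPT}(\boldsymbol w)$. Otherwise return the first optimal decision.

Step 3 makes $A$ a $(1+\epsilon)$-approximation oracle for every outcome of the random choices.

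Let $\mu_a(\boldsymbol w,y)$ be the fraction of $\ell_a$-subsets of $K$ with weight at most $y$. Call the instance *regular* if:

- **(R1)** Every row has at most $0.15p$ elements that are not junk.
- **(R2)** For all $j$, $a<h$, $\boldsymbol w$ and $y$ with $\mu_a(\boldsymbol w,y)\ge e^{2\lambda}\tau_a$, some $B\in\mathcal K_{j,a}$ has $w(B)\le y$.

By Proposition 2 in the appendix, the instance is regular with probability at least $3/4$.

Call a query $\boldsymbol w$, with its set $W$, *$j$-typical* if:

- **(T1)** $|W\cap P_i|<p/2$ for all $1\le i<j$.
- **(T2)** $|W\cap P_j|\ge|W\cap L_j|/d-p/10$.
- **(T3)** $\mu_a(\boldsymbol w,w(B))\ge\tau_a$ for all $i\ne j$, $a<h$ and $B\in\mathcal K_{i,a}$.

**Lemma 3.1.** *On a regular instance, $A(\boldsymbol w)=A_j(\boldsymbol w)$ for every $j$-typical query.*

*Proof.* Suppose first that $|W\cap P_j|<p/2$. By (T2), $|W\cap L_j|<0.6dp$. By (2), every member of every $\mathcal F_i$ contains at least $0.3dp$ grid elements outside $W$, so it weighs at least $0.3dp\,\theta$. Some member of $\mathcal D$ weighs at most $p\theta/4$. Hence all the $A_i(\boldsymbol w)$ are the same member of $\mathcal D$, and this member is optimal in $C$.

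Now suppose that $|W\cap P_j|\ge p/2$. Then $J=j$ by (T1), and we must show that $A_j(\boldsymbol w)$ passes step 3. Take $X\in\mathcal F_i$ with $i\ne j$, of level $a$ and with key $B$. By (T3) and Proposition 1,
$$\mu_{a+1}\big(\boldsymbol w,(1+\epsilon)w(B)\big)\ge e^{2\lambda}\tau_{a+1}.$$
So some $\ell_{a+1}$-subset $B'$ of $K$ has $w(B')\le(1+\epsilon)w(B)$. If $a+1<h$, then (R2) lets us take $B'\in\mathcal K_{j,a+1}$.

The set $(X\cap\Gamma)\cup B'$ weighs at most $(1+\epsilon)w(X)$. It belongs to $\mathcal F_j$ by (2) if $a+1<h$, and to $\mathcal D$ if $a+1=h$. Thus $A_j(\boldsymbol w)$ is within a factor $1+\epsilon$ of every decision. □

### 3.2 The adversary

Every loss vector will be a unit vector or zero. Playing $\boldsymbol e_i$ is a *hit* on $i$, and $S_t(i)$ is the *count* of $i$. The trial number and the counts therefore determine the multiset of past losses.

For $T\ge n^4$, put $u=\lfloor T/(mn^3)\rfloor\ge1$ and $U=400u$.

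> **Algorithm 2** The adversary
>
> 1. Independently give each grid element a *base* $x\in\{0,\dots,nU\}$, with probability proportional to $e^{-x/U}$.
> 2. For $j=1,\dots,m$, run a phase of $n^3u$ trials.
>    - (a) *Preparation.* Raise the count of each element of $L_j$ to its base. Raise every count in $Z_j$ to $nU+jnu$. Pad with zero losses until $nu$ trials of the phase remain.
>    - (b) *Play.* In each remaining trial, draw the loss independently. It is $\boldsymbol e_i$ with probability $1/n$ for each $i\in Z_j\cup P_j$, it is $\boldsymbol e_i$ with probability $1/(nm)$ for each $i\in K$, and otherwise it is zero.
> 3. Use zero losses until trial $T$.

No count exceeds its target when a preparation begins, since a play stage adds at most $nu$ to it. A preparation needs at most $n^2u(400+m)$ hits, which fit because $n\ge pq\ge2000m$. The core is hit only in the first preparation.

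**Lemma 3.2.** *In every play trial, any $(M,Q)$-leader algorithm has expected loss at least $p/(20n)$, where the expectation includes the random instance and losses.*

*Proof.* Fix the learner's seed and a play trial of phase $j$. Let $H_c$ be the number of hits so far in this play stage on the element of $P_j$ in column $c$, and put $H=\sum_cH_c$. Define the *view* to consist of $Z_j$, $L_j$, the lists $\mathcal K_{j,a}$, the counts outside $L_j$, and $H_1,\dots,H_p$.

All elements of $Z_j$ start the stage with equal counts and are hit at equal rates. The hit rate of a petal element does not depend on its position. Consequently, conditional on the view:

- each $P_i$ with $1\le i<j$ takes a uniform element of $Z_j$ from each column, independently across columns;
- $P_j$ takes a uniform element of $L_j$ from each column, independently across columns;
- the bases and the lists $\mathcal K_{i,a}$ with $i\ne j$ retain their original laws, independently of each other and of the roles.

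*A fixed query.* Condition on the view and fix $\boldsymbol w$. Each row has fewer than $p/4$ elements of $W$, and each column has at least $0.95q$ elements of $Z_j$. Thus for $1\le i<j$,
$$\mathbb E|W\cap P_i|\le\frac{pq/4}{0.95q}<0.3p,\qquad\text{while}\qquad \mathbb E|W\cap P_j|=\frac{|W\cap L_j|}{d}.$$
By Hoeffding's inequality, each condition in (T1) and (T2) fails with probability at most $e^{-2\lambda}$.

The function $\mu_a(\boldsymbol w,\cdot)$ is the distribution function of the weight of a uniform key. Hence one key violates (T3) with probability at most $\tau_a$, and one list does so with probability at most $e^{-\lambda}$. In total, $\boldsymbol w$ fails to be $j$-typical with probability at most $mhe^{-\lambda}\le n^2e^{-\lambda}$.

*Fixed counts on $L_j$.* Fix a candidate vector $\boldsymbol y$ of counts on $L_j$, without conditioning on its occurrence. Together with the view it determines a multiset of losses; we discard candidates whose counts are too large for this trial. Run the learner on this multiset with $A_j$ in place of $A$, once for each memory string, stopping any run that attempts more than $Q$ calls. Collect all its queries, and add the indicator vector of $[n]\setminus X$ for each output $X$.

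This collection has at most $2^{M+1}Q$ vectors and is determined by the view and $\boldsymbol y$. Let $E_{\boldsymbol y}$ be the event that one of them is not $j$-typical. Then
$$\Pr[E_{\boldsymbol y}\mid\text{view}]\le2^{M+1}Qn^2e^{-\lambda}\le e^{-\lambda/2}/8.$$

*The actual counts.* Let $\boldsymbol Y$ be the actual count vector on $L_j$. Let $\nu$ be the law of independent, untruncated geometric variables on $L_j$, with masses proportional to $e^{-x/U}$. Truncating the bases multiplies their joint mass function by at most $(1-ne^{-n})^{-1}\le2$. Shifting $\nu$ by a nonnegative integer vector of sum $H$ multiplies its mass function by at most $e^{H/U}$. Therefore
$$\Pr[\boldsymbol Y=\boldsymbol y\mid\text{view, roles, keys}]\le2e^{H/U}\nu(\boldsymbol y).$$
The event $E_{\boldsymbol y}$ is determined by the view, roles and keys. Summing over $\boldsymbol y$ gives
$$\Pr[E_{\boldsymbol Y}\mid\text{view}]\le e^{H/U}e^{-\lambda/2}/4.$$
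The variable $H$ is binomial, with at most $nu$ trials and success probability $p/n$. So $\mathbb E e^{H/U}\le e^{2up/U}=e^{\lambda/2}$, and $\Pr[E_{\boldsymbol Y}]\le1/4$.

*The loss.* With probability at least $1/2$, the instance is regular and $E_{\boldsymbol Y}$ does not occur. On this event, Lemma 3.1 shows by induction on the calls that the actual run agrees with the simulated run for the actual memory string.

Let $X\in C$ be its decision, and let $\boldsymbol w$ indicate $[n]\setminus X$. This query is $j$-typical and has optimum zero. Hence $A_j(\boldsymbol w)=A(\boldsymbol w)\subseteq X$, so $X\in\mathcal D\cup\mathcal F_j$. There are three cases.

- If $X$ has at least $p/4$ elements in a row, then it has at least $p/10$ junk elements by (R1).
- If $X\in\mathcal D$ for the other reason, it has at least $mp/5$ elements of $K$.
- Otherwise $X\in\mathcal F_j$, and for this query $\theta=1$ and $W=X\cap\Gamma$. By (2) and (T2), $|X\cap P_j|\ge0.8p$.

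In each case, the fresh loss vector hits $X$ with probability at least $p/(10n)$. □

### 3.3 A learner without memory

> **Algorithm 3** FPL with multiplicative noise
>
> 1. Parameter: $0<\gamma\le1$. Set $\kappa=2\Lambda/\gamma$ and $\delta=\gamma^2/(3\Lambda)$.
> 2. Draw $\boldsymbol\xi$ so that the $\ln\xi(i)$ are independent with density $\frac\kappa2e^{-\kappa|x|}$.
> 3. At trial $t$, play $\boldsymbol c_t=A(\boldsymbol\xi\circ\boldsymbol z_{t-1})$, where $\boldsymbol z_t=\boldsymbol S_t+(n/\delta)\boldsymbol 1$.

For the analysis, let $\boldsymbol c^*(\boldsymbol w)$ be an exact minimizer, and define
$$V(\boldsymbol z)=\mathbb E\,\mathrm{OPT}(\boldsymbol\xi\circ\boldsymbol z),\qquad \boldsymbol G_{\boldsymbol z}=\mathbb E[\boldsymbol\xi\circ\boldsymbol c^*(\boldsymbol\xi\circ\boldsymbol z)].$$
The function $V$ is concave and nondecreasing, and $\boldsymbol G_{\boldsymbol z}$ is a supergradient at $\boldsymbol z$.

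**Lemma 3.3.** *For all $t$ and $i$,*
$$\mathbb E\,c_t(i)\le e^{3\gamma}G_{\boldsymbol z_t}(i)+\frac{2e^\gamma\epsilon V(\boldsymbol z_T)}{\delta z_{t-1}(i)}+\frac1{nT}.$$

*Proof.* Put $\boldsymbol z=\boldsymbol z_{t-1}$, and obtain $\boldsymbol z'$ by multiplying its $i$th entry by $e^{-\delta}$. Evaluating $\boldsymbol c_t$ on $\boldsymbol\xi\circ\boldsymbol z'$ gives
$$\mathrm{OPT}(\boldsymbol\xi\circ\boldsymbol z')\le(1+\epsilon)\mathrm{OPT}(\boldsymbol\xi\circ\boldsymbol z)-(1-e^{-\delta})z(i)\xi(i)c_t(i).$$
Concavity gives $V(\boldsymbol z)-V(\boldsymbol z')\le(1-e^{-\delta})z(i)G_{\boldsymbol z'}(i)$. Taking expectations and using $1-e^{-\delta}\ge\delta/2$, we obtain
$$\mathbb E[\xi(i)c_t(i)]\le G_{\boldsymbol z'}(i)+\frac{2\epsilon V(\boldsymbol z_T)}{\delta z(i)}.$$

Next, $\|\ln\boldsymbol z'-\ln\boldsymbol z_t\|_1\le2\delta$. So the densities of $\boldsymbol\xi\circ\boldsymbol z'$ and $\boldsymbol\xi\circ\boldsymbol z_t$ differ by a factor at most $e^{2\kappa\delta}$. The numbers $z'(i)G_{\boldsymbol z'}(i)$ and $z_t(i)G_{\boldsymbol z_t}(i)$ are expectations of one nonnegative function under these two densities. Hence
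$$G_{\boldsymbol z'}(i)\le e^{2(\kappa+1)\delta}G_{\boldsymbol z_t}(i)\le e^{2\gamma}G_{\boldsymbol z_t}(i).$$

Finally, $\mathbb E\,c_t(i)\le e^\gamma\mathbb E[\xi(i)c_t(i)]+\Pr[\xi(i)<e^{-\gamma}]$, and the last probability is at most $1/(nT)$. □

### 3.4 A learner with $M$ bits

This learner replaces cumulative losses by counters that rarely change, and it remembers the order of their latest changes. Put
$$b=\lceil\log_2(T(T+1))\rceil,\qquad \eta=\frac1{n^22^b},\qquad R=1+\left\lfloor\frac M{\lceil\log_2(n+1)\rceil}\right\rfloor.$$

Counter $\pi(i)$ starts at $n$. As the cumulative loss of $i$ grows, the counter doubles after an independent exponential waiting time of mean $\pi(i)$, measured in units of that loss. It is *frozen* after $b$ doublings. The waiting times belong to the seed, so the seed and $\boldsymbol S_t$ determine $\boldsymbol\pi$. Doublings within a trial are ordered by moving along the segment from $\boldsymbol S_{t-1}$ to $\boldsymbol S_t$. We always have $\|\boldsymbol\pi\|_1\le1/\eta$.

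> **Algorithm 4** Restarted multiplicative updates
>
> Repeat the following loop, once per doubling.
>
> 1. If the number of doublings so far is a multiple of $R$, start a new *epoch* by setting $\boldsymbol y=\eta\boldsymbol 1$.
> 2. Using Proposition 3, find a convex combination $\boldsymbol x$ of decisions such that
> $$\boldsymbol w^\top\boldsymbol x\le(1+\epsilon)\mathrm{OPT}(\boldsymbol w)+1,\quad\text{where } w(i)=\pi(i)\ln\frac{\max\{x(i),y(i)\}}{y(i)}.\tag{3}$$
> Then replace $\boldsymbol y$ by $\max\{\boldsymbol x,\boldsymbol y\}$.
> 3. In every trial that begins before the next doubling, sample a decision from this combination.
> 4. When counter $i$ doubles, set $y(i)=\eta$.

The memory holds the ordered list of the fewer than $R$ counters doubled in the current epoch. Padded with blanks, it fits in $M$ bits. Undoing these doublings recovers the counters at the start of the epoch. Since step 2 is deterministic, the learner can replay the epoch from there. It is therefore an $(M,\mathrm{poly}(n,T))$-leader algorithm.

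Define the *charge* of a doubling of $i$ as $\pi(i)x(i)$, evaluated just before it. Let
$$D(v,y)=v\ln(v/y)-v+y\ge0,\qquad f(v)=D(\max\{v,\eta\},\eta),$$
$$F_{\boldsymbol\pi}(\boldsymbol x)=\sum_i\pi(i)f(x(i)),\qquad \Phi(\boldsymbol\pi)=\min_{\boldsymbol x\in\mathrm{conv}(C)}F_{\boldsymbol\pi}(\boldsymbol x).$$
From $D(v,y/2)\ge0$ and $D(v,e\eta)\ge0$ we get
$$y\le2D(v,y)+2v,\qquad v\le f(v)+2\eta.\tag{4}$$

**Lemma 3.4.** *If an epoch has $R'$ doublings and takes the counters from $\boldsymbol\pi_0$ to $\boldsymbol\pi_1$, its total charge is at most*
$$6\big(\Phi(\boldsymbol\pi_1)-\Phi(\boldsymbol\pi_0)\big)+6\epsilon\ln(2/\eta)\big(\Phi(\boldsymbol\pi_1)+2\big)+6R'.$$

*Proof.* We may assume $R'\ge1$. Let $\boldsymbol x^*$ attain $\Phi(\boldsymbol\pi_1)$, and put $\boldsymbol v=\max\{(1+\epsilon)\boldsymbol x^*,\eta\boldsymbol 1\}$. We track the nonnegative potential
$$\Psi=\sum_i\pi(i)D(v(i),y(i)),$$
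which starts at $F_{\boldsymbol\pi_0}(\boldsymbol v)$.

Suppose step 2 changes $\boldsymbol y$ to $\boldsymbol y^+$. By (3), $\boldsymbol w^\top\boldsymbol v\ge\boldsymbol w^\top\boldsymbol x-1=\boldsymbol w^\top\boldsymbol y^+-1$. So $\Psi$ decreases by
$$\boldsymbol w^\top\boldsymbol v-\boldsymbol\pi^\top(\boldsymbol y^+-\boldsymbol y)\ \ge\ \sum_i\pi(i)D(y^+(i),y(i))-1.$$
This is always at least $-1$. In the first step of the epoch it is at least $F_{\boldsymbol\pi_0}(\boldsymbol x)-1\ge\Phi(\boldsymbol\pi_0)-1$.

A doubling of $i$ increases $\Psi$ by $2\pi(i)f(v(i))-\pi(i)D(v(i),y(i))$. Let $\Sigma_1$ and $\Sigma_2$ be the sums, over the doublings, of $\pi(i)f(v(i))$ and of $\pi(i)D(v(i),y(i))$. Then
$$\Sigma_1=F_{\boldsymbol\pi_1}(\boldsymbol v)-F_{\boldsymbol\pi_0}(\boldsymbol v),\qquad \Sigma_2\le F_{\boldsymbol\pi_0}(\boldsymbol v)-\Phi(\boldsymbol\pi_0)+R'+2\Sigma_1.$$

Put $\Delta=F_{\boldsymbol\pi_1}(\boldsymbol v)-\Phi(\boldsymbol\pi_0)$. Since $f$ is nondecreasing, $F_{\boldsymbol\pi_0}(\boldsymbol v)\ge\Phi(\boldsymbol\pi_0)$. Thus $\Sigma_1\le\Delta$ and $\Sigma_2\le2\Delta+R'$. By (4), $x(i)\le y(i)$ and $\eta\pi(i)\le1$, the total charge is at most
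$$2\Sigma_2+2\Sigma_1+4R'\le6\Delta+6R'.$$

It remains to bound $\Delta$. On $[0,2]$ we have $f'\le\ln(2/\eta)$, so
$$F_{\boldsymbol\pi_1}(\boldsymbol v)\le\Phi(\boldsymbol\pi_1)+\epsilon\ln(2/\eta)\,\boldsymbol\pi_1^\top\boldsymbol x^*.$$
By (4), $\boldsymbol\pi_1^\top\boldsymbol x^*\le\Phi(\boldsymbol\pi_1)+2$. □

## 4. Main Results

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $\beta\ge2$, $Q\ge1$, $T\ge n^4$, and*
$$M+\ln(2nQ)\le\frac{c\,\epsilon n}{\beta\ln^4\beta}.$$
*For every $(M,Q)$-leader algorithm, there are a set $C\subseteq\{0,1\}^n$, a $(1+\epsilon)$-approximation oracle for it, and a fixed loss sequence on which*
$$\beta\text{-regret}\ge T/n^3.$$

*Proof.* For small enough $c$, the size in (1) is at most $n$, so Algorithms 1 and 2 are defined. There are $mnu$ play trials. By Lemma 3.2, the learner's expected loss is at least $mpu/20$.

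Compare this with $L_m\cup B\in\mathcal F_m$, where $B$ is the first key of $\mathcal K_{m,1}$. Each base has mean at most $U$. In the play stages, each element of $P_m\cup B$ receives $u$ hits in expectation, and the core receives none. Since $\ell_1=hp/5$,
$$\beta\,\mathbb E\,\mathrm{OPT}(\boldsymbol S_T)\le\beta(dpU+pu+\ell_1u)\le4002\,\beta hpu\le mpu/40.$$

The $\beta$-regret, averaged over the instance and the loss sequence, is therefore at least $mpu/40$. As $u\ge T/(2mn^3)$ and $p\ge100$, this is at least $T/n^3$. Some fixed instance and sequence attain at least the average. □

Take $T$ to be a sufficiently large fixed power of $n$. The theorem then rules out every guarantee of the form $\beta\text{-regret}\le\mathrm{poly}(n)T^{1-\Omega(1)}$ with $\mathrm{poly}(n,T)$ calls per trial, whenever
$$2\le\beta=o\left(\frac{\epsilon n}{(M+\log n)\log^4n}\right).$$
The next two theorems match this bound up to logarithmic factors.

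**Theorem 4.2.** *Algorithm 3 is a $(0,1)$-leader algorithm. For*
$$\beta=e^{4\gamma}\left(1+12\,\epsilon n\Lambda^2/\gamma^2\right),$$
*its $\beta$-regret is at most $3\beta n^2\Lambda/\gamma^2+1$.*

*Proof.* Concavity gives $\sum_t\boldsymbol G_{\boldsymbol z_t}^\top\boldsymbol s_t\le V(\boldsymbol z_T)$. For each $i$,
$$\sum_t\frac{s_t(i)}{z_{t-1}(i)}\le2\ln\frac{z_T(i)}{z_0(i)}\le2\Lambda.$$
Multiplying Lemma 3.3 by $s_t(i)$ and summing, we bound the expected loss by
$$e^{3\gamma}(1+4\epsilon n\Lambda/\delta)V(\boldsymbol z_T)+1.$$
Since $\mathbb E\xi(i)=(1-\kappa^{-2})^{-1}\le e^\gamma$, evaluating the best fixed decision gives $V(\boldsymbol z_T)\le e^\gamma(\mathrm{OPT}(\boldsymbol S_T)+n^2/\delta)$. Substituting $\delta$ finishes the proof. □

**Theorem 4.3.** *For every $M\ge0$, Algorithm 4 is an $(M,\mathrm{poly}(n,T))$-leader algorithm with $\beta$-regret $O(\beta n^2)$, for a ratio*
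$$\beta=O\left(\Lambda^2+\frac{\epsilon n\Lambda^4}{M+1}\right).$$

*Proof.* Let $\bar{\boldsymbol\pi}$ be the final counter vector. An unfrozen counter has expected growth one per unit of loss, so $\mathbb E\bar\pi(i)\le n+S_T(i)$. By Markov's inequality, each counter freezes with probability at most $1/T$. Frozen coordinates thus contribute at most $n$ to the expected loss.

Condition on the doublings before trial $t$. By memorylessness, an unfrozen counter $i$ doubles along the next segment at rate $s_t(i)/\pi(i)$. These rates sum to at most one. So with probability at least $s_t(i)/(2\pi(i))$, the trial contains a doubling and the first one is of counter $i$. The expected charge in the trial is therefore at least half the expected loss on unfrozen coordinates. Hence
$$\mathbb E[\text{total loss}]\le2\,\mathbb E[\text{total charge}]+n.$$

There are at most $nb$ doublings and at most $1+nb/R$ epochs. Since $\Phi$ is nonnegative and nondecreasing, Lemma 3.4 bounds the total charge by
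$$6\Phi(\bar{\boldsymbol\pi})+6\epsilon\ln(2/\eta)(1+nb/R)\big(\Phi(\bar{\boldsymbol\pi})+2\big)+6nb.$$
Evaluating $F_{\bar{\boldsymbol\pi}}$ at the best fixed decision gives
$$\mathbb E\,\Phi(\bar{\boldsymbol\pi})\le\ln(1/\eta)\big(\mathrm{OPT}(\boldsymbol S_T)+n^2\big).$$
The theorem follows because $b$ and $\ln(2/\eta)$ are $O(\Lambda)$, and $R=\Omega((M+1)/\Lambda)$. □

## 5. Concluding Remarks

The relaxation assumption of [5, 14] was introduced to make offline-to-online conversion faster. Our results show that it also changes what a learner must remember. With a relaxation, the cumulative loss is enough to preserve the offline ratio. With a general oracle, even the whole unordered data set is not enough: the error $\epsilon$ is amplified by $n/(M+1)$, up to logarithmic factors.

The lower bound is unconditional, but it is a statement about oracle access, and its decision set need not have a short description. It remains open whether a natural problem with a polynomial-time approximation algorithm shows the same separation under a standard complexity assumption. The exact logarithmic factors are also open.

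## Appendix

The first proposition says that if light keys of one length are not too rare, then slightly heavier keys of the next length are not too rare either.

**Proposition 1.** *If $1\le a<h$ and $\mu_a(\boldsymbol w,y)\ge\tau_a$, then $\mu_{a+1}(\boldsymbol w,(1+\epsilon)y)\ge e^{2\lambda}\tau_{a+1}$.*

*Proof.* Write $\ell=\ell_a$, $\ell'=\ell_{a+1}$ and $\rho=a/h\le1$. Call an element of $K$ *light* if its weight is at most $g^2y/\ell$, and let $\phi$ be the fraction of light elements.

Let $N$ count the elements of a uniform $\ell$-subset that are not light. If the subset weighs at most $y$, then $N\le\ell/g^2$. Markov's inequality and the comparison with sampling with replacement give
$$e^{-\rho\ell}\le\Pr[N\le\ell/g^2]\le e^{\ell/g}\,\mathbb E e^{-gN}\le e^{\ell/g}(\phi+e^{-g})^\ell.$$
Hence $\phi\ge e^{-\rho-1/g}-e^{-g}\ge e^{-\rho}-2/g$.

Draw a uniform $\ell'$-subset one element at a time. Its first $\ell$ elements weigh at most $y$ with probability at least $e^{-\rho\ell}$. Since $\ell'\le|K|/g$, each further element is light with conditional probability at least
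$$\phi-1/g\ge e^{-\rho}(1-9/g)\ge e^{-\rho-18/g}.$$
There are at most $\ell/k$ further elements. If all are light, they add at most $g^2y/k\le\epsilon y$ to the weight. Therefore
$$\mu_{a+1}(\boldsymbol w,(1+\epsilon)y)\ge\exp\left(-\rho\ell'-\frac{18\ell'}{gk}\right)=\tau_{a+1}\exp\left(\frac{2\ell'}{gk}\right)\ge e^{2\lambda}\tau_{a+1},$$
where we used $1/h=20/(gk)$ and $\ell'\ge gk\lambda$. □

**Proposition 2.** *The instance of Section 3.1 is regular with probability at least $3/4$.*

*Proof.* The entries of a row are junk independently, each with probability at least $0.95$. By Hoeffding's inequality, (R1) fails with probability at most $qe^{-2\lambda}$.

For fixed $j$ and $a$, the conditions $w(B)\le y$ define at most $2^{n^2}$ families of $\ell_a$-subsets. The list $\mathcal K_{j,a}$ has at least $e^{-\lambda}/(2\tau_a)$ members. It therefore misses a given family of density at least $e^{2\lambda}\tau_a$ with probability at most $\exp(-e^\lambda/2)$. So (R2) fails with probability at most $n^22^{n^2}\exp(-e^\lambda/2)$.

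Since $e^\lambda\ge256n^4$, the two bounds sum to less than $1/4$. □

**Proposition 3.** *Given $\boldsymbol y\in[\eta,1]^n$ and $\boldsymbol\pi\ge\boldsymbol 0$ with $\|\boldsymbol\pi\|_1\le1/\eta$, a convex combination satisfying (3) can be found deterministically with $O(\eta^{-3}\ln(2/\eta))$ oracle calls.*

*Proof.* We apply the Frank–Wolfe method [4] to
$$\boldsymbol x\mapsto\sum_i\pi(i)D(\max\{x(i),y(i)\},y(i)).$$
Its gradient is the nonnegative vector $\boldsymbol w$ in (3). On $[0,1]^n$ its values lie in $[0,\eta^{-1}\ln(1/\eta)]$. Along any segment of this cube, parametrized by $[0,1]$, its derivative is $\eta^{-2}$-Lipschitz.

Start from $\boldsymbol x=A(\boldsymbol 0)$. While $\boldsymbol w^\top(\boldsymbol x-A(\boldsymbol w))>1$, replace $\boldsymbol x$ by $(1-\eta^2)\boldsymbol x+\eta^2A(\boldsymbol w)$. Each step lowers the objective by at least $\eta^2/2$, which bounds the number of calls. On termination,
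$$\boldsymbol w^\top\boldsymbol x\le\boldsymbol w^\top A(\boldsymbol w)+1\le(1+\epsilon)\mathrm{OPT}(\boldsymbol w)+1.\qquad\square$$
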